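\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_\theta}

\begin{document}

\title{Capacity Within a Constant Factor for $K$-Receiver Less Noisy Broadcast Channels with Side Information at the Transmitter and Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Superposition coding is known to achieve the capacity region of the less noisy broadcast channel (BC) with three receivers, but the converse does not extend to four. We study discrete memoryless BCs with any number $K$ of receivers, degraded message sets, and i.i.d.\ side information (SI) known non-causally at the transmitter and all receivers. First, for multilevel BCs whose receivers form $w$ less noisy chains, we show that the superposition region is within a factor of capacity that depends only on $w$. Second, as our main result, we determine the capacity region of the $K$-receiver less noisy BC within the factor $\frac{73}{32}\ln2<1.582$, for every $K$ and all finite alphabets. The factor improves to $8/7$ for $K=4$, and for $K=3$ the proof recovers the known capacity theorem. Third, we extend the main result to a transmitter that sees only a function of the state. The exact region for $K\geq4$ is not determined here.
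\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uperposition} coding was proposed by Cover \cite{cover} together with the broadcast channel itself. It is optimal for degraded BCs \cite{bergmans}, \cite{gallager}. K\"orner and Marton proved its optimality for two receivers when one is less noisy than the other \cite{km1}, and also when the message sets are degraded \cite{km2}. Much less is known for more receivers. Borade, Zheng and Trott \cite{borade} introduced multilevel broadcast networks, and Nair and El Gamal \cite{neg} solved a $3$-receiver case. Salman and Varanasi \cite{salman} solved several $K$-receiver classes with two nested messages. Nair and Wang \cite{nw} found the capacity region of the $3$-receiver less noisy BC. They also treated $K$ receivers when a degraded chain of virtual receivers can be interleaved with the true ones. They observed that this can fail for $K\geq4$, and they left that case open.

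Recent work on the general $2$-receiver BC shows how difficult exact results can be. Marton's inner bound is not tight \cite{hll}, and the characterization of Salek and Smith \cite{salek} uses auxiliary alphabets of unbounded size. It is therefore useful to know how much a simple scheme can lose.

Coding with SI at the transmitter goes back to Shannon \cite{shannon} and to Gel'fand and Pinsker \cite{gp}. Steinberg \cite{steinberg} studied the degraded BC with SI. When the receivers know the state, causal and non-causal SI at the transmitter give the same capacity region \cite{lnw}. Our starting point is the paper of Bahrami and Hodtani \cite{bh} on the $3$-receiver multilevel BC (MBC) and the $3$-receiver less noisy BC with SI. Their Theorem~4, which also appears in \cite[Theorem 4]{hh}, concerns the less noisy BC with SI at the transmitter and receivers. It states that the capacity region is the union over $p(u,v,x\mid s)$ of the regions
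\begin{equation}\label{three}
R_1\leq I(X;Y_1\mid U,V,S),\qquad R_2\leq I(V;Y_2\mid U,S),\qquad R_3\leq I(U;Y_3\mid S).
\end{equation}
For $K\geq4$, time sharing among all triples of receivers turns (\ref{three}) into the guarantee that superposition coding achieves the fraction $3/K$ of every achievable rate tuple. We know of no published guarantee that stays positive as $K$ grows, even without SI.

\textbf{Our results:} Let $\C$ be the capacity region and $\R$ the superposition region. All alphabets are finite, and the receivers know the state.
\begin{itemize}
\item First, we bound the capacity region of MBCs with any number of receivers:

If the receivers form $w$ less noisy chains, then $\R\subseteq\C\subseteq\Gamma\R$, where $\Gamma$ depends only on $w$ (Theorem~\ref{thm:mbc}). For two chains of arbitrary lengths, $\Gamma<6.5$.

\item Second, we prove an outer bound on weighted sum rates for the $K$-receiver less noisy BC:

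Its ratio to the inner bound depends only on the ratios of the weights (Theorem~\ref{thm:weighted}).

\item Third, we determine the capacity region of this channel within a universal constant:

For every $K$ we have $\R\subseteq\C\subseteq1.582\,\R$ (Theorem~\ref{thm:main}). The fraction $3/K$ is thus replaced by more than $0.632$ for all $K$, and by $7/8$ for $K=4$. The case $K=3$ is (\ref{three}). The same bounds hold for private messages.

\item Fourth, we extend these bounds to partial channel state information at the transmitter (CSIT) in Theorem~\ref{thm:partial}.
\end{itemize}
We do not claim that the constants for $K\geq4$ are the best possible.

The converse of \cite{nw} puts the past of the middle receiver into the auxiliary variables. With more receivers several pasts are needed, and the resulting variables no longer form a Markov chain. We restore the chain by adding independent copies of the outputs of weaker receivers. The price is the information that these copies leak about the messages of stronger receivers. The main point is that \emph{the leaked amounts are themselves rates that superposition coding can deliver to the weaker receivers}. The loss is therefore bounded by the inner bound itself.

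\textbf{Notation:} Let $[n]=\{1,\ldots,n\}$. For $T\subseteq[n]$ we write $Y_{k,T}=(Y_{k,i})_{i\in T}$, and $T\setminus i$ means $T\setminus\{i\}$. We write $M_{\geq k}=(M_k,M_{k+1},\ldots)$ and $M_{>k}=M_{\geq k+1}$, and likewise for other families. A random variable whose index is outside its range is a constant. Also, $\lambda\cdot R=\sum_k\lambda_kR_k$ and $\gamma\R=\{\gamma R:R\in\R\}$.

\textbf{Paper Organization:} Section II collects the tools and the channel models. Section III treats the MBC. Section IV contains the main result, and it needs only Theorem~\ref{thm:inner} from Section III. Section V covers partial CSIT, and Section VI concludes.

\section{Basic Definitions and Preliminaries}

\subsection{Preliminaries}

The first lemma is a form of \cite[Lemma 1]{nw} and has the same proof.

\begin{lemma}[Less noisy lemma]\label{lem:ln}
For $i\in T\subseteq[n]$, let $Y_i$ and $Y_i'$ be the outputs of two channels with input $X_i$. The channels may depend on $i$. Assume that $I(U;Y_i)\geq I(U;Y_i')$ for every law of $(U,X_i)$, where $U\to X_i\to(Y_i,Y_i')$. Assume also that, given $(W,B,X^n)$, the pairs $(Y_i,Y_i')$ are independent and the law of the $i$th pair depends only on $X_i$. Then
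\[
H(W\mid B,Y_T)\leq H(W\mid B,Y'_T).
\]
\end{lemma}
\begin{IEEEproof}
Replace $Y_i$ by $Y_i'$ for one $i$ at a time. Given any value of $B$ and of the outputs at the other positions, $W\to X_i\to(Y_i,Y_i')$ is a Markov chain with the same two channels. Hence no replacement decreases the entropy.
\end{IEEEproof}

The second lemma rests on the derivative formula for multilinear extensions \cite{owen}. The same formula underlies the area theorem of coding theory \cite{akt}.

\begin{lemma}[Sampling lemma]\label{lem:sample}
Let $t,t',\xi_1,\ldots,\xi_n$ be uniform on $[0,1]$ and let $J$ be uniform on $[n]$, all independent. Put
\begin{equation}\label{sets}
T=\{i:\xi_i<t\},\qquad T'=\{i:\xi_i<\min(t,t')\}\subseteq T.
\end{equation}
For a real function $f$ on the subsets of $[n]$, let $\Delta_if(A)=f(A\cup\{i\})-f(A\setminus i)$. Then
\[
E\{\Delta_Jf(T)\}=\frac{f([n])-f(\emptyset)}{n},\qquad
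E\{\Delta_Jf(T')\}=\frac{2\,(E\{f(T)\}-f(\emptyset))}{n}.
\]
\end{lemma}
\begin{IEEEproof}
Let $T(u)=\{i:\xi_i<u\}$ and $F(u)=E\{f(T(u))\}$. This expectation is affine in the inclusion probability of each $i$, so $F'(u)=\sum_iE\{\Delta_if(T(u))\}$. The densities of $t$ and $\min(t,t')$ are $1$ and $2(1-u)$. The claims follow from $\int_0^1F'(u)\,du=F(1)-F(0)$ and $\int_0^1(1-u)F'(u)\,du=\int_0^1F(u)\,du-F(0)$.
\end{IEEEproof}

\textbf{Random rounding:} We borrow the randomly shifted geometric grid used in online algorithms \cite{doubling}. Fix $b>1$ and let $\theta$ be uniform on $[0,1)$. For $x>0$, let $\rd{x}$ be the largest number $b^{\theta+j}$, $j\in\mathbb{Z}$, that does not exceed $x$. Put $\rd{0}=0$. For $x>0$ the variable $\log_b(x/\rd{x})$ is uniform on $[0,1)$, so
\begin{equation}\label{round}
E\{\rd{x}\}=\frac{1-1/b}{\ln b}\,x.
\end{equation}

\textbf{Support functions:} Let $\mathcal{D}\subset\mathbb{R}_+^N$ be nonempty, compact, convex and closed under decreasing coordinates. Its support function is $h(\lambda)=\max_{x\in\mathcal{D}}\lambda\cdot x$. By the separating hyperplane theorem and the continuity of $h$, a vector $x\geq0$ lies in $\gamma\mathcal{D}$ if and only if $\lambda\cdot x\leq\gamma h(\lambda)$ for all $\lambda$ with positive entries.

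\subsection{Definitions}

\textbf{Definition 1}: A $K$-receiver BC with SI is a memoryless channel $p(y_1,\ldots,y_K\mid x,s)$ on finite alphabets, with states drawn i.i.d.\ from a law $p_S$ of full support. Message $M_k$ is a uniform string of $\lfloor nR_k\rfloor$ bits. The messages and $S^n$ are mutually independent. The encoder maps $(M_1,\ldots,M_K,S^n)$ to $X^n$. As in \cite{bh}, the message sets are degraded: receiver $k$ must recover $M_{\geq k}$ from $(Y_k^n,S^n)$. The capacity region $\C$ is the closure of the set of tuples $R$ for which the average error probability can be made to tend to zero.

\textbf{Definition 2}: Receiver $k$ is less noisy than receiver $l$, written $Y_k\succeq Y_l$, if $I(U;Y_k\mid S=s)\geq I(U;Y_l\mid S=s)$ for every $s$ and every $p(u,x\mid s)$. The channel is a \emph{$K$-receiver less noisy BC} if $Y_1\succeq Y_2\succeq\cdots\succeq Y_K$.

\textbf{Definition 3}: The channel is an \emph{MBC with $w$ chains} if its receivers can be partitioned into $w$ sets, each totally ordered by $\succeq$. These orders need not agree with the numbering of the receivers. After renumbering, the MBC of \cite{neg}, \cite{bh} is an instance with $K=3$, $w=2$ and $R_2=0$.

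\textbf{Definition 4}: A \emph{layered distribution} is a law
\[
p_S(s)\,p(u_1,\ldots,u_{m+1},x\mid s)\,p(y_1,\ldots,y_K\mid x,s)
\]
on finite alphabets in which each $U_{j+1}$ is a function of $U_j$. Unless stated otherwise, $m=K$. The \emph{superposition region} $\R$ is the closure of the set of $R\geq0$ such that, for some layered distribution,
\begin{equation}\label{region}
R_k+\cdots+R_l\leq I(U_k;Y_k\mid U_{l+1},S),\qquad 1\leq k\leq l\leq K.
\end{equation}
This region is compact and closed under decreasing coordinates. It is convex, because a time-sharing variable can be appended to every $U_j$. Applying Definition~2 for each value of $(U_{j+1},S)$ shows that
\begin{equation}\label{condln}
Y_k\succeq Y_l\quad\Longrightarrow\quad I(U_j;Y_k\mid U_{j+1},S)\geq I(U_j;Y_l\mid U_{j+1},S).
\end{equation}

\subsection{Layered distributions obtained from a code}\label{sec:code}

Let $R\in\C$. By Fano's inequality, there are codes and numbers $\epsilon_n\to0$ such that
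\begin{equation}\label{fano}
H(M_k)\geq n(R_k-\epsilon_n),\qquad H(M_k\mid Y_l^n,S^n)\leq n\epsilon_n\quad\text{for } l\leq k.
\end{equation}
For each $k$, let $\tilde Y_k^n$ be a \emph{copy} of $Y_k^n$, obtained by passing $(X^n,S^n)$ through $p(y_k\mid x,s)$ again. Given $(X^n,S^n)$, the copies are independent of each other, of the messages and of the true outputs. Let $Q$ be a finite random variable that is independent of all these variables and includes a uniform time index $J\in[n]$.

Suppose that $U_1,\ldots,U_{m+1}$ are functions of $Q$, $S^n$, the messages and the copies, and that each $U_{j+1}$ is a function of $U_j$. Together with $S_J$, $X_J$ and $Y_{1,J},\ldots,Y_{K,J}$, they have a layered distribution. Indeed, $S_J\sim p_S$, and given $Q$, $S^n$, the messages and the copies, the true outputs at time $J$ have the law $p(\cdot\mid X_J,S_J)$.

\textbf{Convention:} Every auxiliary variable built from a code includes $(Q,S^n)$. From now on, every entropy and mutual information of code variables is conditioned on $(Q,S^n)$. We omit $(Q,S^n)$ from the notation in both places. Thus $I(U_j;Y_{k,J}\mid U_{j+1})$ is the quantity $I(U_j;Y_k\mid U_{j+1},S)$ of the layered distribution.

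\section{Multilevel Broadcast Channel with Non-causal Side Information}

We first record that $\R$ is achievable. We then show that a multiple of $\R$, with a factor independent of $K$, is an outer bound.

\subsection{Achievable rate region}

\begin{theorem}\label{thm:inner}
For every $K$-receiver BC with SI at the transmitter and receivers, $\R\subseteq\C$.
\end{theorem}

\begin{IEEEproof}
This is standard superposition coding \cite{cover}, \cite{bergmans} applied to Shannon strategies \cite{shannon}. Fix a layered distribution. For each $s$, draw $(U_1(s),\ldots,U_{K+1}(s),X(s))$ from $p(\cdot\mid s)$, independently over $s$ and independently of $S$. Put $\hat U_k=(U_k(s))_s$ and $\hat X=(X(s))_s$. Sending $X(S)$ creates a BC without state from $\hat X$ to the outputs $(Y_k,S)$, and
\[
I(\hat U_k;Y_k,S\mid\hat U_{l+1})=I(U_k;Y_k\mid U_{l+1},S).
\]

\textbf{Codebook Generation and Encoding:} Draw one i.i.d.\ word $\hat u_{K+1}^n$. For $k=K,\ldots,1$ and each $m_{\geq k}$, draw $\hat u_k^n(m_{\geq k})$ from $\hat u_{k+1}^n(m_{>k})$ through $p(\hat u_k\mid\hat u_{k+1})$. Draw the transmitted strategy word from $\hat u_1^n(m_{\geq1})$ through $p(\hat x\mid\hat u_1)$.

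\textbf{Decoding:} Receiver $k$ looks for the unique $m_{\geq k}$ whose word $\hat u_k^n$ is jointly typical with $(y_k^n,s^n)$. At most $2^{n(R_k+\cdots+R_l)}$ candidates have their largest wrong index equal to $l$. The word of each such candidate is conditionally independent of the output given the correct $\hat u_{l+1}^n$. By the joint typicality lemma \cite{egk}, it passes the test with probability at most $2^{-n(I(U_k;Y_k\mid U_{l+1},S)-\nu)}$, where $\nu>0$ can be made arbitrarily small. There are no such candidates if $R_l=0$. By the union bound, $(1-\epsilon)R$ is achievable whenever $R$ satisfies (\ref{region}) and $0<\epsilon<1$.
\end{IEEEproof}

\subsection{Capacity outer bound}

\begin{theorem}\label{thm:mbc}
Consider an MBC with $w$ chains, any number of receivers, and SI at the transmitter and receivers. Let $b>(1+\sqrt w)^2$ and $\delta=\sqrt w/(\sqrt b-1)$. Then
\[
\C\subseteq\Gamma\R,\qquad \Gamma=\frac{1+\delta}{1-\delta}\cdot\frac{\ln b}{(1-1/b)^2}.
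\]
\end{theorem}

\textbf{Corollary 2.1:} For $w=2$, the choice $b=81$ gives $\Gamma<6.5$. For $w\geq3$, the choice $\sqrt b=1+\sqrt w\ln w$ gives $\Gamma=\ln w+2\ln\ln w+O(1)$. Neither bound depends on the lengths of the chains.

\begin{IEEEproof}
Write $\rho_k=R_k+\cdots+R_K$ and $\kappa=(1-1/b)(1-\delta)/(1+\delta)$.

\textbf{Reduction to separated rates:} Let $R\in\C$ be nonzero, and let $R^\theta$ be the tuple whose cumulative rates are $\rd{\rho_k}$. Concatenate the messages in the order $M_K,\ldots,M_1$. Every receiver decodes a prefix of this string, and $R^\theta$ only asks for shorter prefixes. Hence $R^\theta\in\C$. By (\ref{round}), $E\{\kappa R^\theta\}=R/\Gamma$. As $\R$ is closed and convex, it suffices to prove that $\kappa R^\theta\in\R$ for each $\theta$.

Rename $R^\theta$ as $R$. Its distinct positive cumulative rates $\tau_1>\cdots>\tau_m$ satisfy $\tau_j\geq b\tau_{j+1}$. Let $G_j=\{k:\rho_k=\tau_j\}$ and $k_j=\max G_j$. The only nonzero rates are $R_{k_j}\geq(1-1/b)\tau_j$. Put $N_j=M_{k_j}$. Let $G_j^*\subseteq G_j$ consist of one noisiest member of $G_j$ from each chain that meets $G_j$, so that $|G_j^*|\leq w$.

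\textbf{Reduction to a weighted sum:} Let $\mathcal{D}$ be the closure of the set of vectors $(x_k)$ with
\[
0\leq x_k\leq I(V_j;Y_k\mid V_{j+1},S),\qquad k\in G_j^*,\quad 1\leq j\leq m,
\]
for some layered distribution with auxiliary variables $V_1,\ldots,V_{m+1}$. By time sharing, $\mathcal{D}$ is convex. Suppose that it contains the vector with $x_k=\kappa\tau_j$ for $k\in G_j^*$. Then, for any $0<\kappa'<\kappa$, some layered distribution has $I(V_j;Y_k\mid V_{j+1},S)\geq\kappa'\tau_j$ for all $j$ and $k\in G_j^*$. By (\ref{condln}), this holds for all $k\in G_j$.

Put $U_k=V_j$ for $k\in G_j$, and $U_k=V_{m+1}$ for $k>k_m$. For the tuple $\kappa'R$, the left side of (\ref{region}) vanishes unless $k\in G_j$ and $l\geq k_j$ for some $j$. In that case it is at most $\kappa'\tau_j$. The right side is at least $\kappa'\tau_j$, because $U_{l+1}$ is a function of $V_{j+1}$. Hence $\kappa R\in\R$.

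So fix positive weights $\lambda_k$, and let $h$ be the value at $\lambda$ of the support function of $\mathcal{D}$. Put $\Lambda_j=\sum_{k\in G_j^*}\lambda_k$ and $v=\sum_j\Lambda_j\tau_j$. It remains to prove that $\kappa v\leq h$.

\textbf{Removing receivers of small weight:} Let $F_j$ be the set of $k\in G_j^*$ such that
\[
\lambda_k\tau_j\geq(wb^d)^{-1/2}\Lambda_{j-d}\tau_{j-d}\qquad\text{for all }1\leq d<j.
\]
The receivers that violate this condition for a given $d$ contribute at most $w(wb^d)^{-1/2}v$ to $v$. We have $\sum_{d\geq1}\sqrt w\,b^{-d/2}=\delta$ and $\tau_{j+d}\leq b^{-d}\tau_j$. Therefore
\begin{equation}\label{heavy}
\sum_j\sum_{k\in F_j}\lambda_k\tau_j\geq(1-\delta)v,\qquad
\Lambda_j\leq\sqrt w\,b^{-d/2}\lambda_k\quad\text{for }k\in F_{j+d},\ d\geq1.
\end{equation}

\textbf{Auxiliary variables:} Take the codes of Section~\ref{sec:code} with $Q=J$, and let $W_j=(\tilde Y_k^n)_{k\in F_j}$. For each $d\geq0$, the variables $V_j^{(d)}=(N_{\geq j-d},W_{\geq j})$ define a layered distribution. For $k\in F_j$, put $x_k^{(d)}=I(V_j^{(d)};Y_{k,J}\mid V_{j+1}^{(d)})$. Then
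\begin{equation}\label{feasible}
\sum_j\sum_{k\in F_j}\lambda_kx_k^{(d)}\leq h.
\end{equation}
Let $B=V_{j+1}^{(d)}$, and let $D$ be any collection of copies in $W_j$ other than $\tilde Y_k^n$. Then
\begin{align}
nx_k^{(d)}=\sum_{i=1}^nI(N_{j-d},W_j;Y_{k,i}\mid B)
&\geq\sum_{i=1}^nI(N_{j-d};Y_{k,i}\mid B,D,\tilde Y_k^{i-1})\nonumber\\
&\overset{(a)}{=}I(N_{j-d};\tilde Y_k^n\mid B,D),\label{copy}
\end{align}
where $(a)$ holds because replacing $Y_{k,i}$ by $\tilde Y_{k,i}$ does not change the joint law in the $i$th term.

Define $\ell_{j,d}=\frac1nI(N_j;W_{j+d}\mid N_{>j},W_{>j+d})$ for $d\geq1$. By the chain rule, $\sum_{d\geq1}\ell_{j,d}=\frac1nI(N_j;W_{>j}\mid N_{>j})$. Use (\ref{copy}) with $d=0$ and empty $D$, and then (\ref{fano}). This gives
\begin{equation}\label{dzero}
x_k^{(0)}\geq(1-1/b)\tau_j-\sum_{d\geq1}\ell_{j,d}-2\epsilon_n,\qquad k\in F_j.
\end{equation}
For $d\geq1$, use (\ref{copy}) for each $k\in F_{j+d}$, with $D$ equal to the copies in $W_{j+d}$ of index less than $k$. Summing over $k$ gives $\ell_{j,d}\leq\sum_{k\in F_{j+d}}x_k^{(d)}$. By (\ref{heavy}) and (\ref{feasible}),
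\begin{equation}\label{dpos}
\sum_j\Lambda_j\ell_{j,d}\leq\sqrt w\,b^{-d/2}h.
\end{equation}
Now multiply (\ref{dzero}) by $\lambda_k$, sum over $j$ and $k\in F_j$, and apply (\ref{heavy}), (\ref{feasible}) and (\ref{dpos}). Letting $n\to\infty$ yields $h\geq(1-1/b)(1-\delta)v-\delta h$, that is, $\kappa v\leq h$.
\end{IEEEproof}

\section{$K$-Receiver Less Noisy Broadcast Channel with Non-causal Side Information}

In this section $Y_1\succeq\cdots\succeq Y_K$. We first simplify $\R$, then bound weighted sum rates, and finally prove the main theorem.

\subsection{Achievable rate region}

For a less noisy BC, $\R$ is the closure of the set of $R\geq0$ such that, for some layered distribution,
\begin{equation}\label{lnregion}
R_k\leq I(U_k;Y_k\mid U_{k+1},S),\qquad1\leq k\leq K.
\end{equation}
These are the inequalities (\ref{region}) with $l=k$. They imply the others, since by (\ref{condln})
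\[
\sum_{j=k}^lI(U_j;Y_j\mid U_{j+1},S)\leq\sum_{j=k}^lI(U_j;Y_k\mid U_{j+1},S)=I(U_k;Y_k\mid U_{l+1},S).
\]
No bound in (\ref{lnregion}) decreases if $U_{K+1}$ is made constant and $X$ is appended to $U_1$. For $K=3$, therefore, $\R$ is the closure of the region (\ref{three}). From now on, $h$ denotes the support function of $\R$.

\subsection{Capacity outer bound}

\begin{theorem}\label{thm:weighted}
Consider a $K$-receiver less noisy BC with SI at the transmitter and receivers. For positive weights $\lambda_1,\ldots,\lambda_K$, put $\beta_d=\max_{1\leq k\leq K-d}\lambda_k/\lambda_{k+d}$, with $\beta_d=0$ for $d\geq K$. Every $R\in\C$ satisfies
\begin{equation}\label{weighted}
\lambda\cdot R\leq\Big(1+\frac{\beta_2+\beta_3+\beta_4}{4}+\frac12\sum_{d\geq5}\beta_d\Big)h(\lambda).
\end{equation}
\end{theorem}

\textbf{Corollary 3.1:} Suppose that $\lambda_{k+1}\geq r\lambda_k$ for all $k$, where $r>1$. Then $\beta_d\leq r^{-d}$, so the factor in (\ref{weighted}) is $1+O(r^{-2})$ as $r\to\infty$, uniformly in $K$. For $r=2$ it is at most
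\[
1+\frac14\cdot\frac7{16}+\frac12\cdot\frac1{16}=\frac{73}{64}.
\]

\begin{IEEEproof}
Add two virtual receivers, $Y_0=X$ and a constant $Y_{K+1}$, so that $Y_0\succeq Y_1\succeq\cdots\succeq Y_{K+1}$. Take the codes and copies of Section~\ref{sec:code}, with $\tilde Y_0^n=X^n$. For $0\leq c\leq K+1$, draw pairs $(T_c,T_c')$ as in (\ref{sets}), independently of each other and of $J$. Let $Q$ consist of $J$ and all these sets. Define
\[
Z_c=\tilde Y_{c,T_c},\qquad A_c=\tilde Y_{c,T_c\setminus J},\qquad A_c'=\tilde Y_{c,T_c'\setminus J}.
\]
Given $Q$, both $A_c$ and $A_c'$ are functions of $Z_c$. All three are constant for $c>K$. The next lemma evaluates every layer that we shall use.

\begin{lemma}\label{lem:layer}
Let $1\leq c\leq K$ and $0\leq q\leq c\leq p\leq K+1$. Let $M$ be a message. Let $B$ consist of some messages and some of the $Z_l$ with $l>p$. Then
\begin{align}
H(Y_{c,J}\mid B,A_p)-H(Y_{c,J}\mid B,M,A_q)&\geq\tfrac1nI(M;Y_c^n\mid B),\label{layer1}\\
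H(Y_{c,J}\mid B,A_p')-H(Y_{c,J}\mid B,M,A_q')&\geq\tfrac2nI(M;Z_c\mid B).\label{layer2}
\end{align}
\end{lemma}

To prove the lemma, put $f(T)=I(M;Y_{c,T}\mid B)$ for each deterministic $T\subseteq[n]$. Then $f(\emptyset)=0$ and $\Delta_if(T)=I(M;Y_{c,i}\mid B,Y_{c,T\setminus i})$. We have
\begin{align*}
H(Y_{c,J}\mid B,A_p)-H(Y_{c,J}\mid B,M,A_q)
&\overset{(a)}{\geq}H(Y_{c,J}\mid B,Y_{c,T_p\setminus J})-H(Y_{c,J}\mid B,M,Y_{c,T_q\setminus J})\\
&\overset{(b)}{=}E\{\Delta_Jf(T_c)\}\overset{(c)}{=}\tfrac1nf([n]).
\end{align*}
Step $(a)$ applies Lemma~\ref{lem:ln} to each term, for each value of $(Q,S^n)$, using $Y_q\succeq Y_c\succeq Y_p$. The lemma applies because position $J$ is excluded from the sets and $B$ contains no output or copy of receivers $q$, $c$ or $p$. Step $(b)$ holds because $(J,T_p)$, $(J,T_q)$ and $(J,T_c)$ have the same law, and each is independent of the code variables and of the sets that occur in $B$. Step $(c)$ is Lemma~\ref{lem:sample}. This proves (\ref{layer1}).

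The same steps with primed sets give the lower bound $\frac2nE\{f(T_c)\}$. Replacing $Y_c^n$ by its copy does not change its joint law with $(M,B,Q,S^n)$. Hence $E\{f(T_c)\}=I(M;Z_c\mid B)$, which proves (\ref{layer2}) and the lemma.

We now define the \emph{leakage} terms
\[
L_{k,d}=\tfrac1nI(M_k;Z_{k+d},Z_{\geq k+d+2}\mid M_{>k}),\qquad d\in\{2,3\}.
\]

\textbf{Step 1 (the rates are achievable up to leakage):} Choose a parity, and call the integers $a\geq0$ of that parity \emph{anchors}. For each anchor $a$, put $P_a=(Z_a,Z_{a+2},Z_{a+4},\ldots)$ and
\begin{equation}\label{aux}
U_a=(M_{\geq a},A_a,P_{a+2}),\qquad U_{a+1}=(M_{>a},A_a,P_{a+2}).
\end{equation}
This defines $U_1,\ldots,U_{K+1}$. Clearly $U_{a+1}$ is a function of $U_a$. Also, $U_{a+2}$ is a function of $U_{a+1}$, since $P_{a+2}$ determines $(A_{a+2},P_{a+4})$. So (\ref{aux}) gives a layered distribution. Write
\[
r_k=I(U_k;Y_{k,J}\mid U_{k+1})=H(Y_{k,J}\mid U_{k+1})-H(Y_{k,J}\mid U_k).
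\]
Then $(r_1,\ldots,r_K)\in\R$. We bound $r_k$ from below in two cases.
\begin{itemize}
\item If $k$ is an anchor, put $d(k)=2$ and $B=(M_{>k},P_{k+2})$. Then $U_{k+1}=(B,A_k)$ and $U_k=(B,M_k,A_k)$. Apply (\ref{layer1}) with $q=c=p=k$.
\item Otherwise, put $d(k)=3$ and $B=(M_{>k},P_{k+3})$. Then $U_{k+1}=(B,A_{k+1})$, and $U_k$ determines $(B,M_k,A_{k-1})$. Apply (\ref{layer1}) with $(q,c,p)=(k-1,k,k+1)$.
\end{itemize}
In both cases,
\begin{align}
r_k&\geq\tfrac1nI(M_k;Y_k^n\mid M_{>k},P_{k+d(k)})\nonumber\\
&\overset{(d)}{\geq}R_k-2\epsilon_n-\tfrac1nI(M_k;P_{k+d(k)}\mid M_{>k})
\overset{(e)}{\geq}R_k-2\epsilon_n-L_{k,d(k)},\label{step1}
\end{align}
where $(d)$ follows from (\ref{fano}) and the independence of the messages, and $(e)$ holds because $P_l$ is a part of $(Z_l,Z_{\geq l+2})$.

Multiply (\ref{step1}) by $\lambda_k$, sum over $k$, and average over the two parities. Each $k$ is an anchor for exactly one parity, so
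\begin{equation}\label{average}
\lambda\cdot R\leq h(\lambda)+\frac12\sum_k\lambda_k(L_{k,2}+L_{k,3})+2\epsilon_n\sum_k\lambda_k.
\end{equation}

\textbf{Step 2 (the leakage is achievable at weaker receivers):} Fix $d\geq1$. We build a second layered distribution, which puts $M_k$ in the layer of receiver $k+d$:
\[
V_c=(M_{\geq c-d},A_c',Z_{\geq c+1}),\qquad1\leq c\leq K+1.
\]
Here $V_{c+1}$ is a function of $V_c$, because $Z_{c+1}$ determines $A_{c+1}'$. The numbers $x_c=H(Y_{c,J}\mid V_{c+1})-H(Y_{c,J}\mid V_c)$ are therefore nonnegative and satisfy $\sum_c\lambda_cx_c\leq h(\lambda)$. We claim that, for $k\geq1$ and $c=k+d\leq K$,
\begin{equation}\label{shift}
x_c\geq\tfrac2nI(M_k;Z_c\mid M_{>k},Z_{\geq c+g}),\qquad g\in\{1,2\}.
\end{equation}
To see this, put $B=(M_{>k},Z_{\geq c+g})$.
\begin{itemize}
\item If $g=1$, then $(B,A_c')$ determines $V_{c+1}$, and $V_c=(B,M_k,A_c')$. Apply (\ref{layer2}) with $q=p=c$.
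\item If $g=2$, then $V_{c+1}=(B,A_{c+1}')$, and $V_c$ determines $(B,M_k,A_c')$. Apply (\ref{layer2}) with $q=c$ and $p=c+1$.
\end{itemize}
Since $\lambda_k\leq\beta_d\lambda_{k+d}$, and the terms with $k+d>K$ vanish, (\ref{shift}) gives
\begin{equation}\label{shiftsum}
\frac1n\sum_k\lambda_kI(M_k;Z_{k+d}\mid M_{>k},Z_{\geq k+d+g})\leq\frac{\beta_d}{2}\,h(\lambda),\qquad g\in\{1,2\}.
\end{equation}

\textbf{Step 3 (combining the bounds):} By the chain rule,
\[
nL_{k,d}=I(M_k;Z_{k+d}\mid M_{>k},Z_{\geq k+d+2})+\sum_{l\geq d+2}I(M_k;Z_{k+l}\mid M_{>k},Z_{\geq k+l+1}).
\]
Apply (\ref{shiftsum}) with $g=2$ to the first term and with $g=1$ to the others. We obtain
\[
\sum_k\lambda_kL_{k,d}\leq\frac12\Big(\beta_d+\sum_{l\geq d+2}\beta_l\Big)h(\lambda).
\]
Substituting the cases $d=2$ and $d=3$ into (\ref{average}) and letting $n\to\infty$ proves (\ref{weighted}).
\end{IEEEproof}

\subsection{Capacity region within a constant factor}

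\begin{theorem}\label{thm:main}
For every discrete memoryless $K$-receiver less noisy BC with non-causal SI at the transmitter and receivers, the region $\R$ given by (\ref{lnregion}) satisfies
\[
\R\subseteq\C\subseteq\gamma_K\R,\qquad
\gamma_K=\begin{cases}
1,&K\leq3,\\[2pt]
8/7,&K=4,\\[2pt]
\frac{73}{32}\ln2<1.582,&K\geq5.
\end{cases}
\]
\end{theorem}

\textbf{Corollary 4.1:} For $K=3$ we recover \cite[Theorem 4]{bh}. If in addition $S$ is constant, we recover the $3$-receiver theorem of \cite{nw}.

\textbf{Corollary 4.2:} Theorems~\ref{thm:weighted} and~\ref{thm:main} also hold for private messages, where receiver $k$ needs only $M_k$. Achievability is immediate. Both converses use reliability only through (\ref{fano}). This remains true for private messages, since Lemma~\ref{lem:ln} gives $H(M_k\mid Y_l^n,S^n)\leq H(M_k\mid Y_k^n,S^n)$ for $l\leq k$. With $S$ constant, the $K$-receiver region asked for in \cite{nw} is thus determined within the factor $\gamma_K$.

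\begin{IEEEproof}

\textbf{Achievability:} This is Theorem~\ref{thm:inner}.

\textbf{Converse for $K\leq3$:} Use (\ref{step1}) with even anchors. For every $k\geq1$ we then have $k+d(k)\geq4>K$, so $L_{k,d(k)}=0$. Letting $n\to\infty$ gives $R\in\R$.

\textbf{Passing to a subchain:} The remaining cases use the following reduction. Choose receivers $k_1<\cdots<k_m$, and put $k_0=0$ and $k_{m+1}=K+1$. Merge the messages with indices $k_j\leq k<k_{j+1}$ into one message, and let
\[
\hat R_j=\sum_{k_j\leq k<k_{j+1}}R_k.
\]
The merged messages satisfy (\ref{fano}) on the less noisy BC $(Y_{k_1},\ldots,Y_{k_m})$, with $K\epsilon_n$ in place of $\epsilon_n$. Any messages with index below $k_1$ act as encoder randomness, which the arguments above allow. Hence the converses already proved apply to $\hat R$.

Let $\hat h$ be the support function of the superposition region of the subchain. Auxiliary variables $V_1,\ldots,V_{m+1}$ for the subchain extend to the full channel by setting $U_k=V_j$ for $k_{j-1}<k\leq k_j$. This preserves the bound (\ref{lnregion}) of each receiver $k_j$. Therefore
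\begin{equation}\label{subchain}
\hat h(\mu)\leq h(\lambda)\qquad\text{whenever }0<\mu_j\leq\lambda_{k_j}\text{ for all }j.
\end{equation}

\textbf{Converse for arbitrary $K$:} Let $R\in\C$ and fix positive weights $\lambda_k$. Round the weights with $b=2$. Let $1=k_1<\cdots<k_m$ be the indices at which $\rd{\lambda_k}$ strictly exceeds all its earlier values, and put $\mu_j=\rd{\lambda_{k_j}}$. Then $\mu_{j+1}\geq2\mu_j$, and $\rd{\lambda_k}\leq\mu_j$ for $k_j\leq k<k_{j+1}$. By Corollary~3.1 and (\ref{subchain}),
\[
\sum_k\rd{\lambda_k}R_k\leq\mu\cdot\hat R\leq\frac{73}{64}\,\hat h(\mu)\leq\frac{73}{64}\,h(\lambda).
\]
By (\ref{round}), the mean of the left side over $\theta$ is $\lambda\cdot R/(2\ln2)$. Hence $\lambda\cdot R\leq\frac{73}{32}(\ln2)\,h(\lambda)$ for all positive $\lambda$, which proves the claim.

\textbf{Converse for $K=4$:} Let $R\in\C$ and fix positive weights. If $h(\lambda)=0$, then $R=0$ by (\ref{weighted}). Otherwise scale the weights so that $h(\lambda)=1$. Suppose, for a contradiction, that $\lambda\cdot R=1+\eta$ with $\eta>1/7$.

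Delete receiver $k$, and apply the $3$-receiver converse and (\ref{subchain}) to the remaining receivers with their original weights. With $\lambda_0=0$, this gives $\lambda\cdot R-(\lambda_k-\lambda_{k-1})R_k\leq1$, that is,
\[
(\lambda_k-\lambda_{k-1})R_k\geq\eta,\qquad k=1,2,3,4.
\]
So the ratios $x=\lambda_1/\lambda_2$, $y=\lambda_2/\lambda_3$ and $z=\lambda_3/\lambda_4$ lie in $(0,1)$, and $\lambda_kR_k\geq\eta/(1-\lambda_{k-1}/\lambda_k)$. Summing over $k$ gives the first relation below, and (\ref{weighted}) gives the second:
\[
\frac1{1-x}+\frac1{1-y}+\frac1{1-z}\leq\frac1\eta<7,\qquad
y\max(x,z)+xyz\geq4\eta>\frac47.
\]
Both relations are symmetric in $x$ and $z$, so we may assume $x\geq z$. Put $u=\sqrt{xy}$. The second relation becomes $u^2(1+z)>4/7$. Since $x^j+y^j\geq2u^j$ for all $j\geq0$, the first gives $\frac2{1-u}+\frac1{1-z}<7$. Hence $z<4/5$ and $u<(4-5z)/(6-7z)$. Together these imply
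\[
0>4(6-7z)^2-7(4-5z)^2(1+z)=32-168z+301z^2-175z^3.
\]
This cubic decreases on $[0,12/25]$, increases on $[12/25,2/3]$, and then decreases. Its values at $12/25$ and $4/5$ are $1.3568$ and $0.64$. It is therefore positive on $[0,4/5]$, a contradiction. Thus $\lambda\cdot R\leq\frac87h(\lambda)$ for all positive $\lambda$.
\end{IEEEproof}

\section{$K$-Receiver Less Noisy Broadcast Channel with Partial CSIT}

We now adopt the model of partial CSIT that \cite{bh} uses for fading channels, while keeping the alphabets finite. The receivers know $S^n$. The transmitter knows only $\bar S^n$, non-causally, where $\bar S_i=\phi(S_i)$ for a fixed function $\phi$. Let $\C_\phi$ be the capacity region. Let $\R_\phi$ be the closure of the region (\ref{lnregion}), taken over the layered distributions in which $p(u_1,\ldots,u_{K+1},x\mid s)$ depends on $s$ only through $\phi(s)$.

\begin{theorem}\label{thm:partial}
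For every discrete memoryless $K$-receiver less noisy BC with full SI at the receivers and partial CSIT, $\R_\phi\subseteq\C_\phi\subseteq\gamma_K\R_\phi$. In particular, $\C_\phi=\R_\phi$ for $K\leq3$.
\end{theorem}

\begin{IEEEproof}
Regard $\bar S$ as the state and $(Y_k,S)$ as the output of receiver $k$. The transition law is $p(s\mid\bar s)\,p(y_1,\ldots,y_K\mid x,s)$. This channel fits Definition~1, and its capacity region is $\C_\phi$. In it, $S$ is independent of the input and the auxiliary variables given $\bar S$. Hence
\[
I(U;Y_k,S\mid\bar S=\bar s)=\sum_sp(s\mid\bar s)\,I(U;Y_k\mid S=s),
\]
so the new outputs form a less noisy chain. For the same reason, $I(U_k;Y_k,S\mid U_{k+1},\bar S)=I(U_k;Y_k\mid U_{k+1},S)$. The superposition region of the new channel is therefore $\R_\phi$, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Conclusion}

We studied discrete memoryless BCs with SI at the transmitter and receivers. For less noisy BCs, the $3$-receiver capacity theorem extends to every number of receivers up to a factor below $1.582$, and to four receivers up to the factor $8/7$. The same bounds hold for private messages and for partial CSIT. For MBCs, superposition coding loses at most a factor that depends on the number of less noisy chains and not on their lengths. Both converses bound the information lost in building nested auxiliary variables by rates of the superposition region itself. We have not determined the exact region for $K\geq4$ or the smallest valid constants, and our converses do not cover receivers that lack the state.

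\begin{thebibliography}{99}

\bibitem{cover} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, no. 1, pp. 2--14, 1972.

\bibitem{bergmans} P. P. Bergmans, ``Random coding theorem for broadcast channels with degraded components,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 2, pp. 197--207, 1973.

\bibitem{gallager} R. G. Gallager, ``Capacity and coding for degraded broadcast channels,'' \emph{Probl. Peredachi Inf.}, vol. 10, no. 3, pp. 3--14, 1974.

\bibitem{km1} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory} (Keszthely, 1975), I. Csisz\'ar and P. Elias, Eds. North-Holland, 1977, pp. 411--423.

\bibitem{km2} J. K\"orner and K. Marton, ``General broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 23, no. 1, pp. 60--64, 1977.

\bibitem{borade} S. Borade, L. Zheng, and M. Trott, ``Multilevel broadcast networks,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007.

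\bibitem{neg} C. Nair and A. El Gamal, ``The capacity region of a class of three-receiver broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 10, pp. 4479--4493, 2009.

\bibitem{salman} M. Salman and M. K. Varanasi, ``Capacity results for the $K$-user broadcast channel with two nested multicast messages,'' arXiv:1812.10520, 2018.

\bibitem{nw} C. Nair and Z. V. Wang, ``The capacity region of the three receiver less noisy broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 7, pp. 4058--4062, 2011. See also arXiv:1001.1799.

\bibitem{hll} M. Huang, Y. Liu, and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.

\bibitem{salek} F. Salek and G. Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853, 2026.

\bibitem{shannon} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol. 2, no. 4, pp. 289--293, 1958.

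\bibitem{gp} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, no. 1, pp. 19--31, 1980.

\bibitem{steinberg} Y. Steinberg, ``Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 8, pp. 2867--2877, 2005.

\bibitem{lnw} A. Lapidoth, B. Ni, and L. Wang, ``The equivalence of causal and noncausal state information on bipartite networks with state-cognizant receivers,'' arXiv:2604.25504, 2026.

\bibitem{bh} S. Bahrami and G. A. Hodtani, ``Capacity bounds and a certain capacity region for special three-receiver broadcast channels with side information,'' arXiv:1408.3800, 2014.

\bibitem{hh} S. Hajizadeh and G. A. Hodtani, ``Three-receiver broadcast channel with side information,'' arXiv:1212.3844, 2012.

\bibitem{owen} G. Owen, ``Multilinear extensions of games,'' \emph{Management Science}, vol. 18, no. 5, part 2, pp. 64--79, 1972.

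\bibitem{akt} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 11, pp. 2657--2673, 2004.

\bibitem{doubling} M. Chrobak and C. Kenyon-Mathieu, ``Competitiveness via doubling,'' \emph{ACM SIGACT News}, vol. 37, no. 4, pp. 115--126, 2006.

\bibitem{egk} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
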